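\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\CW}{C_{\mathsf{Wyner}}}
\allowdisplaybreaks

\begin{document}
\title{Reliability Functions for Wyner's and\\ R\'enyi Common Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how fast the error can decay in Wyner's distributed source simulation problem. For variable-length common randomness and every finite source, we determine the optimal exponent at every rate other than the exact common information. The result covers total variation and the R\'enyi divergences of all finite positive orders. The exponent is a Legendre transform of Yu and Tan's upper bound on the R\'enyi common information. The total variation formula also holds for fixed-length codes under the $\mathsf E_\gamma$ divergence with $\gamma>1$. We prove two further fixed-length results for the doubly symmetric binary source. For crossover probabilities up to $1/5$, Wyner's random code has the optimal relative entropy exponent on an interval of rates just above the common information. Under the $\infty$-R\'enyi divergence, for every crossover probability $p\in(0,1/2)$, we find the leading term of the optimal exponent as the rate decreases to the exact common information. It exceeds the exponent of truncation by the factor $\artanh(\sqrt v)/\sqrt v$, where $v=p/(1-p)$.
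\end{abstract}

\section{Introduction}

In Wyner's problem \cite{Wyner}, two terminals process a common random variable $M$ independently, so that the law $P_{X^nY^n}$ of their outputs approximates a target $\pi^n=\pi_{XY}^n$. Yu and Tan \cite{YT18} measured the error by R\'enyi divergences. Their correction \cite{YTcorr} showed that one must account for \emph{type overflow}: conditionally independent outputs have many joint types besides the intended one. This led to an upper bound $\Gamma_{1+s}$ on the R\'enyi common information of order $1+s$. At order $\infty$ that information equals the exact common information \cite{KLE,YTexact}. Yu evaluated the orders above one for doubly symmetric binary sources \cite{YuDSBS}, and recently proved that the exact common information is $\Gamma_\infty$ for every finite source \cite{Yu26}.

These results locate the smallest usable rate. Above the rate $\Gamma_{1+s}$ the error decays exponentially \cite[Theorem 1]{YTcorr}, and we ask for the best exponent. Exact exponents are known for random soft-covering ensembles \cite{PTM,YC}, and for channel simulation with free shared randomness \cite{LLY,OCCB}. Neither kind of result gives a converse for the best code in Wyner's problem, and we know of no matching converse in the literature.

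Alphabets are finite, logarithms are natural, and $\|\cdot\|$ is the total variation (TV) distance. A code $P_MP_{X^n|M}P_{Y^n|M}$ is a \emph{variable-length} code of rate $R$ if $H(M)\le nR$, as in \cite{KLE}. It is a \emph{fixed-length} code of rate $R$ if $M$ is uniform on at most $e^{nR}$ values. The error measure $\Delta$ is the TV distance, a R\'enyi divergence $D_{1+t}$, or $\mathsf E_\gamma(P\|Q):=\sum(P-\gamma Q)^+$. The \emph{reliability functions} $E^{\rm v}_\Delta(R)$ and $E^{\rm f}_\Delta(R)$ are the limits of
\[
-\frac1n\log\inf\Delta(P_{X^nY^n}\|\pi^n),
\]
where the infimum is over variable-length and fixed-length codes respectively. Every statement about them is asserted for both the lower and the upper limit.

Let $c(x,y):=-\log\pi(x,y)$ on the support of $\pi$. Off the support, let $c$ equal its largest value on the support. Consider $P=P_WP_{X|W}P_{Y|W}$ with $W$ finite. For $Q$ in the coupling set $C(P_{X|W},P_{Y|W})$, define
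\begin{align}
I(Q)&:=I_Q(X;Y|W),\qquad J(Q):=\E_Q\,c(X,Y)-H_P(XY|W),\nonumber\\
\Lambda_P(s)&:=\max_Q\{sJ(Q)-I(Q)\}.\label{eq:Lambda}
\end{align}
The bound called $\Gamma^{\rm UB}_{1+s}$ in \cite{YTcorr} is
\begin{equation}\label{eq:Gamma}
\Gamma_{1+s}:=\frac1s\min_{P:\,P_{XY}=\pi}\Lambda_P(s),\qquad s>0.
\end{equation}
It is non-decreasing in $s$. It tends to Wyner's common information $\CW$ as $s\downarrow0$, and to $\Gamma_\infty$ as $s\to\infty$ \cite[Lemma 1]{YTcorr}.

\begin{thm}[General Sources]\label{thm:general}
Let $\pi$ be any finite source, and let $R\ge0$ with $R\ne\Gamma_\infty$. For every $t\in(-1,\infty)$,
\begin{equation}\label{eq:main}
E^{\rm v}_{D_{1+t}}(R)=\Big[\sup_{s>\max\{t,0\}}s\,(R-\Gamma_{1+s})\Big]^+ .
\end{equation}
Moreover, $E^{\rm v}_{\rm TV}(R)$ and $E^{\rm f}_{\mathsf E_\gamma}(R)$, for each $\gamma>1$, equal the right-hand side with $t=0$.
\end{thm}

\begin{rem}
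The parameter $s$ is unbounded, so the formula is not limited by a critical rate. Also $I(Q)\le\log\min\{|\cX|,|\cY|\}$, so the exponent is at most $\log\min\{|\cX|,|\cY|\}$ whenever $R<\Gamma_\infty$. Any larger exponent therefore costs as much rate as exact generation.
\end{rem}

Fixed-length codes behave differently under R\'enyi divergences, because they cannot spend extra bits on rare events. We do not determine their reliability function in general. We consider the doubly symmetric binary source (DSBS) with crossover probability $p\in(0,1/2)$, and write
\[
r:=\sqrt{1-2p},\quad \beta:=\frac r{1-p},\quad v:=\frac p{1-p},\quad L_0:=\log\frac{1-p}p,\quad L_1:=\log\frac{1+r}{1-r}>L_0 .
\]

\begin{thm}[DSBS, Relative Entropy]\label{thm:KL}
Suppose that $L_1<2rL_0$. There is $\delta>0$ such that, for $\CW<R<\CW+\delta$ and $t\in(-1,0]$,
\begin{equation}\label{eq:KL}
E^{\rm f}_{D_{1+t}}(R)=\max_{0\le s\le1}\{sR-\Omega(s)\},\qquad
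\Omega(s):=\log\Big[p+(1-p)\frac{(1+\beta)^{1+s}+(1-\beta)^{1+s}}2\Big].
\end{equation}
\end{thm}

The hypothesis holds for all $p\le1/5$, since then $L_1-L_0\le\log2<(2r-1)L_0$. The right-hand side of \eqref{eq:KL} is Hayashi's bound \cite{Hayashi} for Wyner's i.i.d.\ code, so the new part is the converse.

\begin{thm}[DSBS, Order $\infty$]\label{thm:inf}
For every $p\in(0,1/2)$, as $R\downarrow\Gamma_\infty$,
\begin{equation}\label{eq:inf}
E^{\rm f}_{D_\infty}(R)=\Big(\frac{\artanh\sqrt v}{\sqrt v}+o(1)\Big)\frac{(R-\Gamma_\infty)^2}{2p\,(L_1-L_0)^2}.
\end{equation}
\end{thm}

\begin{rem}
The natural scheme writes $\pi^n$ as a mixture of products of Hamming spheres and discards those that need a rate above $R$. It gives \eqref{eq:inf} with the first factor replaced by $1$. The true factor is always larger, and it is unbounded as $p\uparrow1/2$. It is attained by reweighting the remaining spheres, as in a quadrature rule.
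\end{rem}

\begin{rem}
The proof also shows that \eqref{eq:inf} is the best exponent, among codes generating $\pi^n$ exactly, of the probability that $M$ falls outside its $\lfloor e^{nR}\rfloor$ most likely values. The converse uses only that the contribution of these values lies below $\pi^n$. In the other direction, if $P_{X^nY^n}\le e^\delta\pi^n$, the residual $\pi^n-e^{-\delta}P_{X^nY^n}$ can be generated separately.
\end{rem}

Theorem \ref{thm:general} is proved in Sections \ref{sec:ach} and \ref{sec:con}, Theorem \ref{thm:KL} in Section \ref{sec:KL}, and Theorem \ref{thm:inf} in Sections \ref{sec:infach} and \ref{sec:infcon}. All three converses use Yu's opposite-order coupling \cite{Yu26}. Other borrowed tools are credited where they appear.

\section{Lower Bound for General Sources}\label{sec:ach}

We use the truncated codes of \cite{YT18,YTcorr} and the splitting idea of \cite{KLE,YTexact}. Fix $s>\max\{t,0\}$ with $\Gamma_{1+s}<R$, and let $P$ attain \eqref{eq:Gamma}. Take $R'\in(\Gamma_{1+s},R)$ and then a small $\eta>0$.

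Draw $W^n$ from $P_W^n$, conditioned on its type being within $n^{-1/3}$ of $P_W$. Given $w^n$, draw $X^n$ from $P^n_{X|W}$, conditioned on the joint type being within $2n^{-1/3}$ of $P_{WX}$. Draw $Y^n$ independently in the same way, and call the resulting product distribution $G_{w^n}$. The conditioning events have probability $1-o(1)$, uniformly. Hence
\begin{equation}\label{eq:G}
\E G_{W^n}\le(1+o(1))\pi^n,\qquad \sum_{x^n,y^n}G_{w^n}^{1+s}(\pi^n)^{-s}\le e^{ns\Gamma_{1+s}+o(n)}.
\end{equation}
For the second bound, a joint type $Q$ contributes at most $\exp n\{H_Q(XY|W)-(1+s)H_P(XY|W)+s\E_Qc+o(1)\}$. There are polynomially many types, and their limit points are couplings.

Let $\bar G$ be the average of $K=\lceil e^{nR'}\rceil$ independent copies of $G_{W^n}$. At each $(x^n,y^n)$, let $B$ be the contribution to $\bar G$ of the copies that exceed $e^{n(R'-\eta)}\pi^n$ there. By the Chernoff bound, the other copies contribute more than $(1+\eta)\pi^n$ with doubly exponentially small probability. So with probability $1-o(1)$,
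\begin{equation}\label{eq:barG}
\bar G\le(1+\eta)\pi^n+B\quad\text{everywhere}.
\end{equation}
For independent nonnegative variables, Rosenthal's inequality \cite{Rosenthal} states that $\E(\sum Z_j)^{1+s}\le C_s[\sum\E Z_j^{1+s}+(\sum\E Z_j)^{1+s}]$. Together with \eqref{eq:G} and $\E B\le2\pi^n$, it gives
\begin{equation}\label{eq:B}
\E\sum_{x^n,y^n}\big[B+B^{1+s}(\pi^n)^{-s}\big]\le e^{-ns(R'-\eta-\Gamma_{1+s})+o(n)}.
\end{equation}
Fix a realization that satisfies \eqref{eq:barG}, and for which the sum in \eqref{eq:B} is at most twice this bound. Then $\bar G$ is the output of a fixed-length code, and $\mathsf E_\gamma(\bar G\|\pi^n)\le\sum B$ when $1+\eta\le\gamma$.

For the variable-length code, let $F=\bar G/(1+\eta)$. Choose $\theta\in[0,1]$ so that $P_{X^nY^n}:=F+\theta(\pi^n-F)^+$ has mass one. The second summand has mass less than $\eta$, and we generate it by letting $M$ specify both outputs. Thus
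\[
H(M)\le\log2K+\eta n\log(|\cX||\cY|)\le nR .
\]
Since $P_{X^nY^n}\le\pi^n+B$, both the TV distance and $e^{sD_{1+s}}-1$ are at most a constant times the sum in \eqref{eq:B}. Finally $D_{1+t}\le D_{1+s}$. Letting $\eta\downarrow0$ and $R'\uparrow R$ proves all the lower bounds in Theorem \ref{thm:general}.

\section{Upper Bound for General Sources}\label{sec:con}

\subsection{Single-letterization}

We first recall the coupling of \cite[Lemma 1 and Remark 2]{Yu26}.

\begin{lem}[Opposite-Order Coupling]\label{lem:opp}
Given $P_{X^n}$ and $P_{Y^n}$, let $\gamma_i(\cdot|x^{i-1},y_{i+1}^n)$ be any coupling of $P_{X_i|X^{i-1}=x^{i-1}}$ and $P_{Y_i|Y_{i+1}^n=y_{i+1}^n}$. Then $\mu=\prod_i\gamma_i$ is a coupling of $P_{X^n}$ and $P_{Y^n}$. Under $\mu$, the pair $(X^i,Y_i^n)$ has law $P_{X^{i-1}}P_{Y_{i+1}^n}\gamma_i$. In particular, $H(\mu)=\sum_i\E H(\gamma_i)$.
\end{lem}

To check this, sum out $x_n,\dots,x_{i+1}$ and $y_1,\dots,y_{i-1}$, in these orders. The lemma controls the mean joint type. An error exponent requires many pairs near a prescribed type, and these are supplied by the next lemma. It is proved in Appendix \ref{app:count}.

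\begin{lem}\label{lem:count}
Let $\epsilon>0$ and $n\ge n_0(\epsilon,|\cX|,|\cY|)$. For all nonempty $\cA\subseteq\cX^n$ and $\cB\subseteq\cY^n$, there is $P=P_WP_{X|W}P_{Y|W}$ such that:
\begin{enumerate}
\item $H(X|W)\ge\frac1n\log|\cA|-\epsilon$ and $H(Y|W)\ge\frac1n\log|\cB|-\epsilon$;
\item for every $Q\in C(P_{X|W},P_{Y|W})$, at least $e^{n(H_Q(XY|W)-\epsilon)}$ pairs in $\cA\times\cB$ have joint type within $\epsilon$ of $Q_{XY}$.
\end{enumerate}
\end{lem}

\subsection{Simplifying the Constraints}

Put $t_+=\max\{t,0\}$, with $t_+=0$ for TV and $\mathsf E_\gamma$. For a large constant $K_0$, define
\[
\Xi:=\sum_{P_{X^nY^n}\ge K_0\pi^n}P_{X^nY^n}\Big(\frac{P_{X^nY^n}}{\pi^n}\Big)^{t_+}.
\]
Each error measure in Theorem \ref{thm:general} is at least a positive constant times $\min\{1,\Xi\}$. This is clear for TV and $\mathsf E_\gamma$. For $t\le0$, the divergence $D_{1+t}$ dominates a multiple of the squared Hellinger distance. For $t>0$, use that $x^{1+t}-1-(1+t)(x-1)$ is nonnegative, and is at least $x^{1+t}/2$ for large $x$.

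We may assume $R<\Gamma_\infty$. Fix $s_1>t_+$ and $R<R''<R'<\Gamma_{1+s_1}$. We claim that for every $\eta>0$ there is $\delta>0$ such that
\begin{equation}\label{eq:cont}
\|P_{XY}-\pi\|\le2\delta\quad\Longrightarrow\quad\Lambda_P(s)\ge s\Gamma_{1+s}-\eta\quad\text{for all }s\in[0,s_1].
\end{equation}
Indeed, $\Lambda_P(s)$ is the integral of a jointly continuous function of $(s,P_{X|W=w},P_{Y|W=w})$ against the law of this pair of conditional distributions. These laws form a weakly compact set. A sequence of counterexamples would have a limit with $P_{XY}=\pi$ and value below $s\Gamma_{1+s}$. By Carath\'eodory's theorem the limit can be replaced by a finite $W$, which contradicts \eqref{eq:Gamma}.

\subsection{Bounding the Exponent}

Suppose that $H(M)\le nR$ and $\Xi\le e^{-nE}$ for infinitely many $n$, where $E>0$. Let $\mathcal D$ be the event that the joint type is farther than $\delta$ from $\pi$. Then $P_{X^nY^n}(\mathcal D)\le K_0\pi^n(\mathcal D)+\Xi$ is exponentially small. By Markov's inequality there is $c_0>0$ such that the values $m$ with
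\begin{equation}\label{eq:good}
P_M(m)\ge e^{-nR''},\qquad \Pr(\mathcal D|M=m)\le e^{-c_0n}
\end{equation}
have total probability at least $1-R/R''-o(1)$.

Fix such an $m$. There is a nonempty set $\cA$ on which $P_{X^n|M=m}\ge1/(n^2|\cA|)$. Otherwise the $j$th largest probability would be below $1/(n^2j)$ for every $j$, and the probabilities could not sum to one. Choose $\cB$ likewise, and apply Lemma \ref{lem:count} with a small $\epsilon<\min\{\delta,c_0/4\}$. Each pair in $\cA\times\cB$ has conditional probability at least $e^{-n(H_P(XY|W)+3\epsilon)}$. Hence the pairs supplied for a coupling $Q$ have total conditional probability at least $e^{-n(I(Q)+4\epsilon)}$. Taking the product coupling and using \eqref{eq:good}, we get $\|P_{XY}-\pi\|\le2\delta$. Thus \eqref{eq:cont} applies.

The maximizer $Q_s$ in \eqref{eq:Lambda} is unique by strict concavity. So the convex function $\Lambda_P$ is differentiable, with $\Lambda_P'(s)=J(Q_s)$. For small $\eta$ we have $\Lambda_P'(s_1)\ge\Lambda_P(s_1)/s_1>R'$. Let $s$ maximize $sR'-\Lambda_P(s)$ on $[t_+,s_1]$. Then $J(Q_s)\ge R'$, with equality unless $s=t_+$. In both cases,
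\[
I(Q_s)-t_+(J(Q_s)-R')=sR'-\Lambda_P(s).
\]
On the pairs supplied for $Q_s$, the contribution of $m$ alone to $P_{X^nY^n}/\pi^n$ is at least
\[
e^{n(J(Q_s)-R''-O(\epsilon))}\ge K_0e^{n(J(Q_s)-R')}.
\]
Summing over all $m$ that satisfy \eqref{eq:good} gives
\[
E\le\max_{t_+\le s\le s_1}s(R'-\Gamma_{1+s})+\eta+4\epsilon .
\]
Let $\epsilon,\eta\downarrow0$, and then $R'\downarrow R$ with $s_1$ fixed. Fixed-length codes also satisfy $H(M)\le nR$, so Theorem \ref{thm:general} is proved.

\section{Bounds for the DSBS, Case $t\in(-1,0]$}\label{sec:KL}

\subsection{Notation and Rectangles}

From now on the alphabets are $\{\pm1\}$, and $m$ denotes the \emph{agreement} of $(x^n,y^n)$, i.e., the fraction of equal coordinates. Then $\pi^n=e^{-nc(m)}$, where $c(m):=\log(2/p)-L_0m$. Let $h(u)$ be the entropy of a sign with mean $u$. In Wyner's decomposition $P_{WXY}$, the variables $W$, $WX$, $WY$ are independent signs with means $0,r,r$. By \cite[Corollary 1]{YTcorr} and \cite{Yu26},
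\[
\CW=c(1-p)-2h(r),\qquad\Gamma_\infty=c(r)-2h(r).
\]
Note that $2h'(r)=-L_1$. With $\lambda:=L_1/(2r)$, we have
\begin{equation}\label{eq:Theta}
\Theta(u_1,u_2):=2h(r)-h(u_1)-h(u_2)-\lambda(u_1u_2-r^2)\ge0 .
\end{equation}
Indeed, $\Theta=\frac\lambda2(u_1-u_2)^2+\sum_i[h(r)-h(u_i)-\frac\lambda2(u_i^2-r^2)]$, and the power series of $h$ shows that it is strongly concave in $u^2$. The only zeros of $\Theta$ are $\pm(r,r)$, and its Hessian there is positive definite.

The \emph{bias} of a rectangle $\cA\times\cB$ is the number $u\in[0,1]$ with $|\cA||\cB|=e^{2nh(u)}$. Split each $P_{X^n|M}$ and $P_{Y^n|M}$ by the integer part of its logarithm, omitting values below $e^{-n^2}$. Apart from a nonnegative remainder of mass at most $e^{-n^2/2}$, the output of a fixed-length code becomes
\begin{equation}\label{eq:pieces}
\sum_jw_j\,P_j\times Q_j .
\end{equation}
There are at most $n^4e^{nR}$ \emph{pieces} in this sum. The distributions $P_j,Q_j$ are within a factor $e$ of uniform on their supports $\cA_j,\cB_j$.

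Let $I(u,m)$ be the mutual information of two signs that both have mean $u$ and agree with probability $m$. Put $\bar m(u):=(1+u^2)/2$. Near $(r,1-p)$,
\begin{equation}\label{eq:Iquad}
I(u,m)=(m-\bar m(u))^2\,\iota(u,m),\qquad\iota\text{ smooth},\quad\iota(r,1-p)=\frac1{2p^2}.
\end{equation}
Write $I^+:=I\cdot1\{m\ge\bar m(u)\}$ and $I^-:=I\cdot1\{m\le\bar m(u)\}$. The next lemma is a local counting form of strong small-set expansion \cite{YAC,YuConvex}. It is proved in Appendix \ref{app:sse}.

\begin{lem}\label{lem:sse}
Let $(u,m)$ be sufficiently close to $(r,1-p)$, let $\epsilon>0$, and let $n$ be large. In any rectangle of bias at most $u$, the fraction of pairs with agreement at least $m$ is at most $e^{-nI^+(u,m)}$. The fraction with agreement at most $m+\epsilon$ is at least $e^{-n(I^-(u,m)+\epsilon)}$.
\end{lem}

\subsection{The Random Coding Exponent}

Let $\imath=\log(P_{XY|W}/\pi)$, so that $\Omega(s)=\log\E_Pe^{s\imath}$. With $K$ i.i.d.\ codewords, the expected relative entropy is at most $s^{-1}K^{-s}e^{n\Omega(s)}$ for $s\in(0,1]$ \cite{Hayashi}. This proves the lower bound in \eqref{eq:KL}. Denote the right-hand side of \eqref{eq:KL} by $E$.

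Let $d(u)$ be the relative entropy of a sign with mean $u$ from one with mean $r$. Let $Q_{u,m}$ be the law under which $W$ is uniform and independent of $(WX,WY)$, and the latter pair has parameters $(u,m)$. Then
\[
D(Q_{u,m}\|P)=2d(u)+I(u,m),\qquad\E_{Q_{u,m}}\imath=c(m)-2h(u)-2d(u).
\]
For $R$ slightly above $\CW$, the optimal $s$ in \eqref{eq:KL} is small and positive. The tilted law proportional to $Pe^{s\imath}$ has the form $Q_{u^*,m^*}$. It attains the minimum in
\begin{equation}\label{eq:primal}
E=\min\{2d(u)+I(u,m):\ c(m)=R+2d(u)+2h(u)\}.
\end{equation}
By \eqref{eq:Iquad} and $2d''(r)=1/p$, the Lagrange conditions give
\[
u^*-r=sp(L_1-rL_0)+O(s^2),\qquad\bar m(u^*)-m^*=sp^2L_0+O(s^2).
\]

Put $m_T:=u^*/\beta$, and let $D_T$ be the binary relative entropy of $m_T$ from $1-p$. Data processing gives
\begin{equation}\label{eq:tangent}
D_T-I(u,m_T)\le2d(u),\quad\text{with equality at }u=u^*,
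\end{equation}
since $Q_{u^*,m_T}$ and $P$ have the same conditional law of $W$ given $(X,Y)$. Now $m_T-\bar m(u^*)=sp^2(L_1-rL_0)/r+O(s^2)$. The hypothesis $L_1<2rL_0$ therefore implies $I(u^*,m_T)<I(u^*,m^*)$, that is,
\begin{equation}\label{eq:DT}
D_T<E .
\end{equation}
So a good code must cover the pairs of agreement $m_T$. We show that this forces too much overflow.

\subsection{Upper Bound}

Suppose that the squared Hellinger distance is at most $e^{-nE'}$ for infinitely many $n$, where $E'>E$. Call a pair \emph{overloaded} if $P_{X^nY^n}\ge2\pi^n$ there. The overloaded pairs have output probability $O(e^{-nE'})$. By \eqref{eq:DT}, the set $\mathcal T$ of pairs with $\lceil nm_T\rceil$ equal coordinates has output probability $e^{-nD_T+o(n)}$.

Discard the pieces with $w_j<e^{-n^2}$. Group the others by the integer parts of $\log w_j$ and $\log(|\cA_j||\cB_j|)$. One of these polynomially many groups gives $\mathcal T$ mass $e^{-nD_T+o(n)}$. Along a subsequence, its bias tends to some $u$, and its total weight is $e^{-nD_0+o(n)}$ with $0\le D_0\le D_T$. Each of its pieces puts mass at least
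\begin{equation}\label{eq:level}
e^{-n(R+D_0+2h(u))-o(n)}
\end{equation}
on every pair in its rectangle.

The number $u$ is arbitrarily close to $r$ when $R-\CW$ is small. On one hand, $\mathcal T$ cannot be overloaded throughout these rectangles. Hence $2h(u)\ge c(m_T)-R-D_T$, which tends to $2h(r)$. On the other hand, if $u<r-\delta_0$ for a small fixed $\delta_0$, Lemma \ref{lem:sse} gives $D_T\ge I^+(r-\delta_0,m_T)$. This fails as $R\downarrow\CW$.

The first part of Lemma \ref{lem:sse} now gives $D_0\le D(u):=D_T-I^+(u,m_T)$. Define $\hat m(u)$ by $c(\hat m(u))=R+D(u)+2h(u)$. By \eqref{eq:level}, for any fixed $\epsilon>0$, the pairs in these rectangles with agreement below $\hat m(u)-\epsilon$ are overloaded. The second part of the lemma yields
\[
E'\le f(u):=D(u)+I^-(u,\hat m(u)).
\]
It remains to show that $f(u)\le E$.

Let $\tilde f$ be defined like $f$, with $I$ in place of $I^+$ and $I^-$ throughout. By \eqref{eq:tangent}, $D_T-I(u,m_T)$ and $2d(u)$ have the same value and derivative at $u^*$. Hence \eqref{eq:primal} gives $\tilde f(u^*)=E$ and $\tilde f'(u^*)=0$. At $R=\CW$ and $u=r$, we have $\hat m'(u)=L_1/L_0$, and \eqref{eq:Iquad} gives
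\[
\tilde f''=\frac{(L_1/L_0-r)^2-r^2}{p^2}<0 .
\]
So $\tilde f\le E$ on a fixed neighborhood of $r$, for all $R$ close enough to $\CW$. There are three cases.
\begin{enumerate}
\item If $\hat m(u)\le\bar m(u)\le m_T$, then $f(u)=\tilde f(u)\le E$.
\item If $\hat m(u)\ge\bar m(u)$, then $f(u)\le D_T<E$.
\item On the interval where $\bar m(u)\ge m_T$, the function $D$ is constant, and $\hat m-\bar m$ has derivative close to $L_1/L_0-r>0$. By \eqref{eq:Iquad}, $f$ is non-increasing there. The left endpoint falls under case 1) or 2).
\end{enumerate}
This contradicts $E'>E$ and proves Theorem \ref{thm:KL}.

\section{Lower Bound for the DSBS, Case $t=\infty$}\label{sec:infach}

Define
\[
\sigma^2:=p(1-p),\quad k:=\frac p{r^2}=\frac v{1-v},\quad\varepsilon:=\frac{r(R-\Gamma_\infty)}{\sigma(L_1-L_0)},\quad N:=n\varepsilon^2,\quad Z:=\frac{m-(1-p)}{\varepsilon\sigma},
\]
and
\[
\kappa(k,b):=\frac{b^2\arsinh\sqrt k}{2\sqrt{k(1+k)}},\qquad\kappa^*:=\kappa(k,1+k).
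\]
Since $\arsinh\sqrt k=\artanh\sqrt v$, Theorem \ref{thm:inf} says that the exponent is $(\kappa^*+o(1))\varepsilon^2$. By a diagonal argument, it suffices to show that the optimal divergence is $e^{-N(\kappa^*+o(1))}$ along all sequences with $\varepsilon\to0$ and $N\ge\sqrt n$. Asymptotic notation in this section and the next refers to such a sequence.

\subsection{A Gaussian Problem}

Both bounds on the exponent come from the following comparison lemma, proved in Appendix \ref{app:ellipse}.

\begin{lem}\label{lem:ellipse}
Let $k,d>0$ and $a=d^2\sqrt{k(1+k)}\arsinh\sqrt k$. There are a closed elliptical region $\mathcal E$ and a continuous function $w:\mathbb C\to\mathbb R$, vanishing outside $\mathcal E$, with the following properties.
\begin{enumerate}
\item $w(iy)>0$ for real $|y|<d\sqrt k$, and $w(x)>a-kx^2$ for real $|x|>d$.
\item Suppose that $U$ is subharmonic on $\mathbb C$, that $U(x+iy)\le y^2+\delta$ on $\mathcal E$, and that $U(x)\le kx^2-a+\delta$ on $[-d,d]$. Then $U\le y^2-w+\delta$ on $\mathcal E$.
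\end{enumerate}
\end{lem}

Let $g_k$ be the centered normal density with variance $k/N$. The next lemma is proved in Appendix \ref{app:quad}. Its proof combines the theory of Tchebycheff systems \cite{KS} with a complex-analytic bound on a dual linear program, in the spirit of \cite{PSW}.

\begin{lem}\label{lem:quad}
Fix $k,b>0$. There is a nonnegative measure $\alpha$ on $[-b,b]$, of mass $O(1)$, such that, uniformly in $z\in\mathbb R$,
\[
0\le1-(\alpha*g_k)(z)\le\exp N\{z^2/2-\kappa(k,b)+o(1)\}.
\]
\end{lem}

\subsection{Transfer to Hamming Spheres}

Under $P^n_{WXY}$, let $U_1=\frac1n\sum W_iX_i$ and $U_2=\frac1n\sum W_iY_i$. Given $(W^n,U_1,U_2)$, the outputs are uniform on a product of two Hamming spheres. Put
\[
V:=\frac{(U_1+U_2)/2-r}{\beta\varepsilon\sigma}.
\]
Given $(X^n,Y^n)$, the variable $n(U_1+U_2)/2$ is a sum of $nm$ independent signs of mean $\beta$. So the conditional law of $V$ depends only on $Z$, and it has mean $Z$. Expanding the cumulant generating function of one sign gives
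\begin{equation}\label{eq:mgf}
\E[e^{N\zeta V}|Z=z]=e^{N(z\psi_1(\zeta)+\psi_0(\zeta))},\qquad\psi_1(\zeta)\to\zeta,\quad\psi_0(\zeta)\to k\zeta^2/2 .
\end{equation}
On any fixed disc, these functions are eventually holomorphic and real on the real axis, and the convergence is uniform.

Fix $b<1+k$ and a small $\delta>0$ with $b+\delta<1+k$. Let $k'=k+\delta^3$, and let $\chi$ be the inverse of $\psi_1$ on a large disc. For $x\in[-b,b]$, define the real function
\[
\phi_x(y):=\frac N{2\pi i}\int_{-2i/\delta^2}^{2i/\delta^2}e^{N\Phi(\zeta)}d\zeta,\qquad\Phi(\zeta):=y\chi(\zeta)-\psi_0(\chi(\zeta))-x\zeta+\frac{k'\zeta^2}2 .
\]
By \eqref{eq:mgf} and Fourier inversion, $\E[\phi_x(V)|Z=z]=g_{k'}(z-x)+O(e^{-N/\delta})$. Moreover,
\[
\Phi(\zeta)=(y-x)\zeta+\delta^3\zeta^2/2+o(1)(1+|y|).
\]

Suppose that $|y-x|\le\delta$. Then $\Phi$ has a real critical point $\zeta_0$ with $|\zeta_0|\le\delta^{-2}+o(1)$ and $\Phi(\zeta_0)\ge-1/(2\delta)-o(1)$. Shift the contour to pass vertically through $\zeta_0$. On the horizontal parts, $\Re\Phi\le-2/\delta+o(1)$. On the vertical part, $\Phi(\zeta_0+i\eta)=\Phi(\zeta_0)-(\delta^3+o(1))\eta^2/2$. Hence $0<\phi_x(y)\le e^{o(N)}$.

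If $|y-x|>\delta$, shift the contour to $\Re\zeta=-\delta^{-2}\operatorname{sgn}(y-x)$ instead. This gives $|\phi_x(y)|\le e^{-N/(2\delta)+o(N)(1+|y|)}$.

Take $\alpha$ from Lemma \ref{lem:quad} for $(k',b)$, and set
\[
\phi(y):=\int\phi_x(y)\,1\{|y-x|\le\delta\}\,\alpha(dx).
\]
Then $0\le\phi\le e^{o(N)}$, and $\phi$ vanishes for $|y|>b+\delta$. Also
\[
\big|\E[\phi(V)|Z=z]-(\alpha*g_{k'})(z)\big|\le e^{-N/(3\delta)}\quad\text{for all }z.
\]
For bounded $z$, this follows from the estimates above and \eqref{eq:mgf}. For $|z|$ above a large constant, both terms are negligible, the first by Hoeffding's inequality.

The variable $Z$ takes $e^{o(N)}$ values. For bounded $z$ we have $\Pr(Z=z)\le e^{-N(z^2/2-o(1))}$, and large $|z|$ are negligible. Writing $\kappa=\kappa(k',b)$, we obtain for small $\delta$
\begin{equation}\label{eq:phi}
\E[\phi(V)|X^n,Y^n]\le1+e^{-N/(3\delta)},\qquad\E\phi(V)\ge1-e^{-N(\kappa-o(1))}.
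\end{equation}
By Hoeffding's inequality, both bounds persist when $\phi(V)$ is multiplied by $1\{|U_1-U_2|\le K\varepsilon\}$, for a large constant $K$.

\subsection{The Code}

Reweight the law of $(W^n,U_1,U_2)$ by this product and normalize it. By \eqref{eq:phi}, the resulting output law is at most $(1+e^{-N(\kappa-o(1))})\pi^n$.

Every pair in a product of spheres has agreement at least $(U_1+U_2)/2$. So for every product that is used, the ratio of its uniform distribution to $\pi^n$ is at most
\[
e^{n[c((U_1+U_2)/2)-h(U_1)-h(U_2)]+O(\log n)}
\le\exp n\Big\{\Gamma_\infty+\frac{b+\delta}{1+k}(R-\Gamma_\infty)+O(\varepsilon^2)\Big\}\le e^{n(R-c_1\varepsilon)}
\]
for some $c_1>0$. Draw $\lfloor e^{nR}\rfloor$ products independently. Since $N=o(n\varepsilon)$, Bernstein's inequality and a union bound show that, with high probability, their average exceeds its mean by at most $e^{-N/\delta}\pi^n$ everywhere. This gives a fixed-length code with $D_\infty\le e^{-N(\kappa-o(1))}$. Let $\delta\downarrow0$ and then $b\uparrow1+k$.

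\section{Upper Bound for the DSBS, Case $t=\infty$}\label{sec:infcon}

Suppose that $D_\infty\le e^{-NE}$ for a constant $E>\kappa^*$. Multiply \eqref{eq:pieces} by $e^{-D_\infty}$, and discard the pieces with $w_j<e^{-nR-2NE}$. The remaining sum $F$ satisfies
\begin{equation}\label{eq:F}
F\le\pi^n,\qquad\sum(\pi^n-F)\le2e^{-NE}.
\end{equation}

A rectangle of bias $u$ contains a pair with agreement at most $u$. To see this classical fact, apply Lemma \ref{lem:opp} to the two uniform distributions. Signs of means $u_1,u_2$ can be coupled to agree with probability $|u_1+u_2|/2$. The claim then follows from the concavity of $h$.

Hence every piece of $F$ satisfies $c(u)-2h(u)\le R+O(\varepsilon^2)$. The left-hand side is convex in $u$, with slope $L_1-L_0$ at $r$. So the bias of every piece satisfies
\begin{equation}\label{eq:bias}
u\le u_R:=r+\varepsilon\sigma/r+O(\varepsilon^2).
\end{equation}

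Let $S=\sum_ix_iy_i$. For $\zeta=\xi+i\eta$, put $\theta=\theta_1+i\theta_2:=\varepsilon\zeta/(2\sigma)$, so that $N\zeta Z=\theta(S-nr^2)$. Define $M_F(\zeta):=\sum Fe^{N\zeta Z}$, and define $M_\pi$ in the same way from $\pi^n$. Locally uniformly, $|M_\pi(\zeta)|=\exp N\{(\xi^2-\eta^2)/2+o(1)\}$.

We bound $M_F$ in the complex plane, and deduce that it is close to $M_\pi$ at a real point beyond $1+k$. We then show that \eqref{eq:bias} forbids this.

\subsection{A Bound in the Complex Plane}

\begin{lem}\label{lem:ridge}
Locally uniformly in $\zeta$, we have $|M_F(\zeta)|\le\exp N\{\xi^2/2-v\eta^2/2+o(1)\}$.
\end{lem}

\begin{IEEEproof}
Fix a large $K$, and put $\tau=K\varepsilon^2$ and $q=1/(1-\tau)$. Let $f,g$ be complex functions on $\{\pm1\}$ such that $|f|,|g|$ are probability vectors with means $u_1,u_2$. Consider
\[
B(f,g):=\sum_{x,y}f(x)g(y)e^{(\tau\lambda+i\theta_2)xy}.
\]
By continuity we may assume that no term vanishes. Let $\delta_{xy}\in[-\pi,\pi]$ be the argument of a term relative to that of the sum. Then $\sum xy\,\delta_{xy}\equiv4\theta_2\pmod{2\pi}$. So the numbers $\delta'_{xy}=\min\{|\delta_{xy}|,4|\theta_2|\}$ sum to at least $4|\theta_2|$. By the Cauchy--Schwarz inequality,
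\[
\sum|f(x)||g(y)|\,\delta_{xy}'^2\ge\theta_2^2(1-u_1^2)(1-u_2^2).
\]
Using $\cos\delta_{xy}\le\cos\delta'_{xy}$, we get
\[
\log|B(f,g)|\le\tau\lambda u_1u_2-\tfrac12\theta_2^2(1-u_1^2)(1-u_2^2)+O(\varepsilon^4).
\]
Also $\log\|f\|_q\ge-\tau h(u_1)$, since R\'enyi entropy is non-increasing in its order, and similarly for $g$. Therefore
\begin{align}
\log\frac{|B(f,g)|}{\|f\|_q\|g\|_q}&\le\tau\big(2h(r)+\lambda r^2-\Theta(u_1,u_2)\big)-\tfrac12\theta_2^2(1-u_1^2)(1-u_2^2)+O(\varepsilon^4)\nonumber\\
&\le\tau(2h(r)+\lambda r^2)-\varepsilon^2\big(v\eta^2/2-\delta_K-o(1)\big).\label{eq:twopoint}
\end{align}
Here $\delta_K\to0$ as $K\to\infty$, because $\Theta$ vanishes only at $\pm(r,r)$.

Let $q'$ be the conjugate exponent of $q$. Since $q\le q'$, complex $\ell_q\to\ell_{q'}$ operator norms are multiplicative under tensor products, by Minkowski's inequality \cite{Beckner}. So \eqref{eq:twopoint} tensorizes. Let $G=P_{X^n}\times P_{Y^n}$ be a distribution whose atoms are at most $e^{-2nh(r)+o(n)}$. Then $\|G\|_q\le(\max G)^\tau$, and we obtain
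\begin{equation}\label{eq:piecebound}
\Big|\sum G\,e^{(\tau\lambda+i\theta_2)(S-nr^2)}\Big|\le\exp N\{-v\eta^2/2+\delta_K+o(1)\}.
\end{equation}

Finally put $\theta'=\theta_1-\tau\lambda$. Choose reals $a,a'=O(\sqrt\varepsilon)$ with $aa'=\tanh\theta'$. Then
\[
e^{\theta'xy}=\tfrac12\cosh\theta'\,\big[(1+ax)(1+a'y)+(1-ax)(1-a'y)\big].
\]
Apply this identity in every coordinate. By \eqref{eq:bias}, it expresses $Fe^{\theta'(S-nr^2)}$ as a nonnegative combination of distributions $G$ of the kind just considered. Since $F\le\pi^n$, their total weight is at most $e^{N(\xi^2/2+o(1))}$. Apply \eqref{eq:piecebound} to each of them, and let $K\to\infty$.
\end{IEEEproof}

\subsection{Analytic Continuation}

The function
\[
U(\zeta):=2(1+k)\Big[\frac1N\log|M_\pi(\zeta)-M_F(\zeta)|-\frac v2\Re(\zeta^2)\Big]
\]
is subharmonic. Lemma \ref{lem:ridge} gives $U\le\xi^2+o(1)$ locally uniformly. By \eqref{eq:F}, $U(i\eta)\le k\eta^2-2(1+k)E+o(1)$.

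Apply Lemma \ref{lem:ellipse} with the two axes exchanged and $a=2(1+k)E$. The assumption $E>\kappa^*$ is equivalent to $d\sqrt k>1+k$. So there are a fixed real $\xi>1+k$ and $c_2>0$ such that
\begin{equation}\label{eq:continuation}
M_F(\xi)\ge(1-e^{-c_2N})M_\pi(\xi).
\end{equation}

\subsection{Single-letterization}

For this $\xi$, let $(J,X^n,Y^n)$ have law proportional to $w_jP_j(x^n)Q_j(y^n)e^{N\xi Z}$. By \eqref{eq:continuation}, the law of $(X^n,Y^n)$ is within $e^{-c_2N}$ of the correspondingly tilted $\pi^n$. Hence $\E Z=\xi+o(1)$, that is,
\begin{equation}\label{eq:mean}
\frac1n\sum_i\E X_iY_i=r^2+2\sigma\varepsilon(\xi+o(1)).
\end{equation}
The conditional relative entropy from $P_J\times Q_J$ is at most $N\xi\E Z-\log M_F(\xi)=O(N)$. Together with \eqref{eq:bias}, this gives
\[
I(X^n;Y^n|J)=O(N),\qquad H(X^n|J)+H(Y^n|J)\ge2nh(u_R)-O(N).
\]

Put $W_i=(J,X^{i-1},Y_{i+1}^n)$, and let $u_1,u_2$ be the conditional means of $X_i,Y_i$ given $W_i$. Expectations below also average over $i$. We have $\sum_iH(X_i|W_i)\ge H(X^n|Y^nJ)$, and likewise for $Y^n$. Thus
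\begin{equation}\label{eq:entropy}
\E[h(u_1)+h(u_2)]\ge2h(u_R)-O(\varepsilon^2)=2h(r)-2\lambda\sigma\varepsilon-O(\varepsilon^2).
\end{equation}

Given $W_i$, the law of $(X_i,Y_i)$ has the form $f(x)g(y)e^{\theta xy}$. Indeed, the sum over $x_{i+1}^n$ does not involve $y_i$, and the sum over $y^{i-1}$ does not involve $x_i$. Consequently
\[
\E[X_iY_i|W_i]=u_1u_2+\theta(1-u_1^2)(1-u_2^2)+O(\varepsilon^2).
\]
By \eqref{eq:mean} and \eqref{eq:entropy}, $\E\Theta(u_1,u_2)\to0$. So $\E(1-u_1^2)(1-u_2^2)\to4p^2$. Also \eqref{eq:Theta} and \eqref{eq:entropy} give $\E u_1u_2\le r^2+2\sigma\varepsilon+O(\varepsilon^2)$.

Substitute these into \eqref{eq:mean} and divide by $2\sigma\varepsilon$. In the limit, $\xi\le1+v\xi$, that is, $\xi\le1+k$. This contradiction proves Theorem \ref{thm:inf}.

\appendices

\section{Proof of Lemma \ref{lem:count}}\label{app:count}

Fix $\delta>0$. We call a quantity \emph{small} if it tends to zero as $n\to\infty$ and then $\delta\to0$, uniformly in $\cA,\cB$ and $Q$.

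\emph{1) Choice of $W$.} Let $X^n$ be uniform on $\cA$. Let $U_i$ be a point of a fixed finite $\delta$-net that is nearest to the conditional law of $X_i$ given $X^{i-1}$. From now on, regard $U_i$ as a fixed function of $x^{i-1}$.

We use the pinning argument of \cite{Montanari,RT}. For independent uniform indices $j_0,j_1,\dots$, the chain rule gives
\[
\sum_{1\le l\le\sqrt n}\E\,I(U_{j_0};U_{j_l}|U_{j_1},\dots,U_{j_{l-1}})=O(1).
\]
So some set $\mathcal S$ of at most $\sqrt n$ indices satisfies $n^{-2}\sum_{i,j}I(U_i;U_j|U_{\mathcal S})=o(1)$. By Markov's inequality, fixing a suitable value of $U_{\mathcal S}$ gives a set $\cA'\subseteq\cA$ with $\log(|\cA|/|\cA'|)=O(\sqrt n)$, on which
\begin{equation}\label{eq:pin}
n^{-2}\sum_{i,j}I(U_i;U_j)=o(1).
\end{equation}
Construct $V_i$ and $\cB'$ in the same way, conditioning $Y_i$ on $Y_{i+1}^n$.

Let $\E_0$ denote expectation under the uniform law on $\cA'\times\cB'$. Under this law, let $p_i$ be the conditional distribution of $X_i$ given $X^{i-1}$, and let $q_i$ be that of $Y_i$ given $Y_{i+1}^n$. The uniform law on $\cA'$ has relative entropy $o(n)$ from that on $\cA$, and likewise for $\cB'$. By the chain rule and Pinsker's inequality,
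\begin{equation}\label{eq:pred}
\frac1n\sum_i\E_0\big[\|p_i-U_i\|+\|q_i-V_i\|\big]\le2\delta+o(1).
\end{equation}
Let $W=(U_j,V_j)$ for a uniform index $j$, with $P_{X|W}=U_j$ and $P_{Y|W}=V_j$. Statement 1) follows from \eqref{eq:pred}, the chain rule, and the uniform continuity of entropy.

\emph{2) A coupling with resets.} Given $Q$, choose a coupling $\gamma_i$ of $(p_i,q_i)$ within $\|p_i-U_i\|+\|q_i-V_i\|$ of $Q_{XY|W=(U_i,V_i)}$. It is obtained by adjusting each marginal with a maximal coupling.

Split the coordinates into $K=\lceil\delta^{-3}\rceil$ consecutive blocks whose lengths differ by at most one. Write $\mathbf X_b,\mathbf Y_b$ for block $b$, and let $O_b=(\mathbf X_{<b},\mathbf Y_{>b})$. Given $O_b$, Lemma \ref{lem:opp} shows that the product of the $\gamma_i$ in block $b$ couples the conditional laws of $\mathbf X_b$ and $\mathbf Y_b$. Mix it with the independent coupling, giving the latter weight $\delta$. Now apply Lemma \ref{lem:opp} across the blocks.

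We obtain a law $\mu$ on $\cA'\times\cB'$, under which each $O_b$ has the same distribution as under $\E_0$. Mixing with the independent coupling cannot decrease entropy. Hence
\begin{equation}\label{eq:Hmu}
\frac1nH(\mu)\ge\frac1n\sum_i\E_0H(\gamma_i)\ge H_Q(XY|W)-\text{small}.
\end{equation}

\emph{3) Concentration.} Fix $(x,y)$, and let $T_b$ be its frequency in block $b$. Under $\mu$, put $\xi_b=T_b-\E[T_b|O_b]$.

By the product form of $\mu$, the variables $\mathbf Y_{\le b}$ and $\mathbf X_{>b}$ are independent given $S_b:=(\mathbf X_{\le b},\mathbf Y_{>b})$. So $(S_b)$ is a Markov chain, with $S_{b-1}=(O_b,\mathbf Y_b)$ and $S_b=(O_b,\mathbf X_b)$. Fix $a$. Put $f_b=\E[\xi_a|S_b]$ for $b\ge a$, and $\rho_b=f_{b-1}-\E[f_{b-1}|O_b]$ for $b>a$.

The independent part of the mixture gives $\|\E[\rho_b|S_b]\|_2\le(1-\delta)\|\rho_b\|_2$. Therefore
\[
\|f_{b-1}\|_2^2-\|f_b\|_2^2\ge\delta\|\rho_b\|_2^2,\qquad\text{and so}\qquad\sum_{b>a}\|\rho_b\|_2^2\le1/\delta .
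\]
Since $\E\xi_a\xi_b=\E f_{b-1}\xi_b=\E\rho_b\xi_b$ and $|\xi_b|\le1$, it follows that
\[
\E\Big(\frac1K\sum_b\xi_b\Big)^2\le\frac1K+\frac2{\sqrt{K\delta}},
\]
which is small.

By Lemma \ref{lem:opp}, $\E[T_b|O_b]$ is within $\delta$ of the block average of $\E_0[\gamma_i(x,y)|O_b]$. By \eqref{eq:pred}, replacing $\gamma_i(x,y)$ by $Q(x,y|U_i,V_i)$ changes the average over all blocks by a small amount in $L^1$. By \eqref{eq:pin}, its analogue for $V_i$, and Pinsker's inequality, each block average of $Q(x,y|U_i,V_i)$ has variance $o(1)$ under $\E_0$. So does its conditional expectation given $O_b$. Thus the expected distance under $\mu$ between the joint type and $Q_{XY}$ is small.

Let $\mathcal G$ be the set of pairs in $\cA'\times\cB'$ with type within $\epsilon$ of $Q_{XY}$. Then $\mu(\mathcal G^c)$ is small, and
\[
H(\mu)\le\log2+\log|\mathcal G|+\mu(\mathcal G^c)\,n\log(|\cX||\cY|).
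\]
Statement 2) follows from \eqref{eq:Hmu}.

\section{Proof of Lemma \ref{lem:sse}}\label{app:sse}

Define $\Psi_\tau$ by $\tau\Psi_\tau(u_1,u_2)=\max\{\tau\Pr(X=Y)-I(X;Y)\}$, where the maximum is over pairs of signs with means $u_1,u_2$. By Pinsker's inequality, $\Psi_\tau\to(1+u_1u_2)/2$ uniformly as $\tau\to0$. By the implicit function theorem, $\Psi$ is jointly analytic near $\tau=0$, $(u_1,u_2)=\pm(r,r)$.

For $(\tau,u)$ near $(0,r)$, choose $\lambda'$ near $1/(2\lambda)$ so that $(u,u)$ is a critical point of $\Psi_\tau+\lambda'(h(u_1)+h(u_2))$. At $(\tau,u)=(0,r)$, this function is a constant minus $\Theta/(2\lambda)$. Its two global maxima are nondegenerate and are exchanged by a symmetry, so they persist under the perturbation. Hence there is $\tau_0>0$ such that, for $|\tau|\le\tau_0$, for $u$ near $r$, and for all $u_1,u_2$,
\begin{equation}\label{eq:Psi}
\Psi_\tau(u_1,u_2)\le\Psi_\tau(u,u)-\lambda'\big(h(u_1)+h(u_2)-2h(u)\big).
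\end{equation}
We take $\tau_0\lambda'<1$. Note that $\tau\Psi_\tau(u,u)=\max_{m'}\{\tau m'-I(u,m')\}$.

For the first claim, we may assume $m\ge\bar m(u)$. Put $\tau=\partial_mI(u,m)\in[0,\tau_0]$. Let $(X^n,Y^n)$ be uniform on the set $\mathcal G$ of pairs in the rectangle with agreement at least $m$. For a uniform index $j$, let $W=(j,X^{j-1},Y^{j-1})$ and $\bar H=H(X_j|W)+H(Y_j|W)$. Then $\bar H\le\frac1n\log(|\cA||\cB|)$, and \eqref{eq:Psi} gives
\[
\frac1n\log|\mathcal G|+\tau m\le(1-\tau\lambda')\bar H+2\tau\lambda'h(u)+\tau\Psi_\tau(u,u)\le\frac1n\log(|\cA||\cB|)+\tau m-I(u,m).
\]

For the second claim, we may assume $m\le\bar m(u)$. Apply Lemma \ref{lem:count} with a small $\epsilon'$, and write $m_Q=Q(X=Y)$. For $\tau\in[-\tau_0,0]$, \eqref{eq:Psi} gives
\[
\Upsilon(\tau):=\max_Q\{\tau(m_Q-m)-I(Q)\}\ge\max_{m'}\{\tau(m'-m)-I(u,m')\}-O(\epsilon').
\]
Thus $\Upsilon\ge-I(u,m)-O(\epsilon')$ on this interval. Also $\Upsilon(-\tau_0)>0=\Upsilon(0)$ when $(u,m)$ is close enough to $(r,1-p)$. So the differentiable function $\Upsilon$ has a minimizer $\tau\in(-\tau_0,0]$. The optimal $Q$ there satisfies $m_Q\le m$ and $\tau(m_Q-m)=0$. Hence $I(Q)\le I(u,m)+O(\epsilon')$, and Lemma \ref{lem:count} supplies the required pairs.

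\section{Proof of Lemma \ref{lem:ellipse}}\label{app:ellipse}

Let $\omega_0=\arsinh\sqrt k$ and $\mathcal E=\{d\cosh\omega:0\le\Re\omega\le\omega_0\}$. This ellipse has foci $\pm d$ and semi-axes $d\sqrt{1+k}$ and $d\sqrt k$. For $z=x+iy\in\mathcal E$, define
\[
w(z):=a-kx^2+(1+k)y^2+2\sqrt{k(1+k)}\;\Re\int_d^z\sqrt{\zeta^2-d^2}\,d\zeta .
\]
The root is cut along $[-d,d]$ and is asymptotic to $\zeta$. The real part of the integral is single-valued and continuous. It vanishes on the cut and is harmonic off it. So $y^2-w$ is harmonic off the cut, and equals $kx^2-a$ on it.

With $z=d\cosh\omega$, differentiation gives
\begin{equation}\label{eq:grad}
w_x-iw_y=d\,[\cosh\bar\omega-\cosh(2\omega_0-\omega)].
\end{equation}
This vanishes when $\Re\omega=\omega_0$, so $w$ is constant on $\partial\mathcal E$. At $z=d\cosh\omega_0$, the integral equals $\frac{d^2}2(\sqrt{k(1+k)}-\omega_0)$. The constant is therefore zero, and we extend $w$ by zero.

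Statement 2) is now the maximum principle on the slit ellipse. By \eqref{eq:grad}, $w(iy)$ decreases strictly to zero on $[0,d\sqrt k]$, and it is even in $y$. For real $x\in\mathcal E$ with $|x|>d$, the real part of the integral is positive. For real $x\notin\mathcal E$, we have $kx^2>k(1+k)d^2>a$. This proves Statement 1).

\section{Proof of Lemma \ref{lem:quad}}\label{app:quad}

\emph{1) Duality.} Maximize $\int g_{1+k}\,d\alpha$ over measures $\alpha\ge0$ on $[-b,b]$, subject to $\alpha*g_k\le1$ on $[-b,b]$. The constraint then holds on all of $\mathbb R$, by monotonicity outside the interval. The objective equals $\int(\alpha*g_k)g_1\le1$. The constraint also implies that $\alpha$ has mass $O(1)$.

By the minimax theorem, the optimal value is the least mass of a measure $\omega\ge0$ on $[-b,b]$ such that
\[
H:=g_{1+k}-\omega*g_k\le0\quad\text{on }[-b,b].
\]
Choose symmetric optimizers $\alpha$ and $\omega$. Then $\int H=\int(1-\alpha*g_k)g_1\ge0$. By complementary slackness, $\alpha$ is supported on zeros of $H$, and $\omega$ on zeros of $1-\alpha*g_k$. By analyticity they have finitely many atoms, say $l$ and $l'$ respectively.

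\emph{2) The sign of $H$.} A positive density minus $j$ atoms, convolved with $g_k$, has at most $2j$ real zeros counted with multiplicity. To see this, remove a Gaussian factor and rescale, so that the function is a Laplace transform with atoms at points $x_i$. The operator $\prod_i(\partial-x_i)^2$ makes it strictly positive, and Rolle's theorem gives the bound.

All zeros of $1-\alpha*g_k\ge0$ are multiple, so $l'\le l$. Hence $H=(g_1\,dx-\omega)*g_k$ has at most $2l$ zeros. Each interior atom of $\alpha$ is a multiple zero of $H$. If all $l$ atoms were multiple zeros, then $H$ would never change sign. This is impossible, since $H\le0$ on $[-b,b]$ and $H>0$ near infinity.

So $\pm b$ are atoms and simple zeros, and $H$ is positive just outside $[-b,b]$. A negative value farther out would require two more zeros on each side, and at least $2l+2$ zeros in all. Thus
\begin{equation}\label{eq:sign}
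0\le H\le g_{1+k}\ \text{ off }[-b,b],\qquad\int|H|\le2\int_{|x|>b}H .
\end{equation}

\emph{3) The size of $H$.} Suppose that an entire function $f$ is bounded by $e^{O(N)}$ on the strip $|\Im z|\le1$. Then for every fixed $C$,
\begin{equation}\label{eq:nik}
\sup_{\mathbb R}|f|\le O(N)\int_{\mathbb R}|f|+e^{-CN}.
\end{equation}
Indeed, if the supremum exceeds $e^{-CN}$, the three-lines theorem and Cauchy's estimate with radius $1/N$ give $|f'|\le O(N)\sup_{\mathbb R}|f|$ on $\mathbb R$. Both $H$ and $(1-\alpha*g_k)g_1$ satisfy the hypothesis.

The ratio $G:=(\omega*g_k)/g_{1+k}$ is a nonnegative combination of normal densities of variance $k(1+k)/N$. By \eqref{eq:sign}, $G\le1$ off $[-b,b]$. By \eqref{eq:sign} and \eqref{eq:nik}, $\sup|H|\le e^{o(N)}g_{1+k}(b)$. So $G\le e^{o(N)}$ on all of $\mathbb R$. Therefore
\[
U(x+iy):=\frac{2k(1+k)}N\log|1-G(x+iy)|\le y^2+o(1).
\]

Suppose that $\sup|H|=e^{-N(E+o(1))}$ along a subsequence, with $E<\kappa(k,b)$. The bound on $\sup|H|$ above shows that $E>0$. On $\mathbb R$ we have $U(x)\le kx^2-a+o(1)$, where $a=2k(1+k)E$. The corresponding $d$ in Lemma \ref{lem:ellipse} is smaller than $b$. That lemma gives
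\[
|H(x)|\le\exp\Big\{-\frac{N(w(x)+kx^2)}{2k(1+k)}+o(N)\Big\},\qquad\inf_{|x|\ge b}\{w(x)+kx^2\}>a .
\]
By \eqref{eq:sign}, $\int|H|\le e^{-N(E+c_3)}$ for some $c_3>0$. This contradicts \eqref{eq:nik}.

Hence $\sup|H|\le e^{-N(\kappa(k,b)-o(1))}$. By \eqref{eq:sign}, the same bound holds for $\int H=\int(1-\alpha*g_k)g_1$. Applying \eqref{eq:nik} to $(1-\alpha*g_k)g_1$ completes the proof.

\begin{thebibliography}{99}
\bibitem{Wyner} A. D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, no. 2, 1975.
\bibitem{YT18} L. Yu and V. Y. F. Tan, ``Wyner's common information under R\'enyi divergence measures,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 5, 2018.
\bibitem{YTcorr} L. Yu and V. Y. F. Tan, ``Corrections to `Wyner's common information under R\'enyi divergence measures','' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 4, 2020.
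\bibitem{KLE} G. R. Kumar, C. T. Li, and A. El Gamal, ``Exact common information,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{YTexact} L. Yu and V. Y. F. Tan, ``On exact and $\infty$-R\'enyi common informations,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 6, 2020.
\bibitem{YuDSBS} L. Yu, ``R\'enyi common information for doubly symmetric binary sources,'' arXiv:2407.06132, 2024.
\bibitem{Yu26} L. Yu, ``Exact common information and exact channel synthesis for correlated discrete sources,'' arXiv:2609.24120, 2026.
\bibitem{PTM} M. Bastani Parizi, E. Telatar, and N. Merhav, ``Exact random coding secrecy exponents for the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 1, 2017.
\bibitem{YC} S. Yagli and P. Cuff, ``Exact exponent for soft covering,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 10, 2019.
\bibitem{LLY} S.-B. Li, K. Li, and L. Yu, ``Large deviation analysis for the reverse Shannon theorem,'' \emph{IEEE Trans. Inf. Theory}, vol. 72, no. 8, 2026.
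\bibitem{OCCB} A. Oufkir, M. X. Cao, H.-C. Cheng, and M. Berta, ``Exponents for shared randomness-assisted channel simulation,'' \emph{IEEE Trans. Inf. Theory}, vol. 72, no. 5, 2026.
\bibitem{Hayashi} M. Hayashi, ``Exponential decreasing rate of leaked information in universal random privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 6, 2011.
\bibitem{Rosenthal} H. P. Rosenthal, ``On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables,'' \emph{Israel J. Math.}, vol. 8, 1970.
\bibitem{YAC} L. Yu, V. Anantharam, and J. Chen, ``Graphs of joint types, noninteractive simulation, and stronger hypercontractivity,'' arXiv:2102.00668, 2021.
\bibitem{YuConvex} L. Yu, ``The convexity and concavity of envelopes of the minimum-relative-entropy region for the DSBS,'' arXiv:2106.03654, 2021.
\bibitem{KS} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
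\bibitem{PSW} Y. Polyanskiy, A. T. Suresh, and Y. Wu, ``Sample complexity of population recovery,'' in \emph{Proc. COLT}, 2017.
\bibitem{Beckner} W. Beckner, ``Inequalities in Fourier analysis,'' \emph{Ann. of Math.}, vol. 102, no. 1, 1975.
\bibitem{Montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, no. 4, 2008.
\bibitem{RT} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\end{thebibliography}

\end{document}
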